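# The Bit Cost of Averaging over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized push-sum methods average large vectors over a directed graph, and each sender needs to know only its out-degree. We determine how many bits any such method must send when the graph changes over time. On a fixed graph with $n$ nodes, $O(\log n+\log(1/\epsilon))$ bits per node and coordinate suffice for relative mean-square error $\epsilon$. On time-varying strongly connected graphs, we prove that the worst-case cost for large models and small $\epsilon$ is $\Theta(\log n\cdot\log(1/\epsilon))$. The lower bound covers all interactive, nonlinear and randomized protocols. It holds on a random sequence of directed cycles over which any node can broadcast at full rate, so it exceeds the cut-set bound by an unbounded factor. For a hypercube with packet losses, the same argument gives the exact capacity of summation. A deterministic protocol matches the lower bound in order on every strongly connected graph sequence.

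## 1 Introduction

In decentralized learning, $n$ nodes minimize $f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x)$ over $\mathbf x\in\mathbb R^d$, and only node $i$ has access to $f_i$. The basic communication task is the gossip problem: node $i$ holds a vector $\mathbf x_i$, and every node has to estimate

$$\bar{\mathbf x}=\frac1n\sum_{i=1}^n\mathbf x_i .$$

The standard tool on directed graphs is push-sum (Kempe et al., 2003). Each node sends one message to all of its out-neighbors and needs to know only how many there are. The method therefore keeps working when the graph changes in every round (Nedić & Olshevsky, 2015).

For large $d$, the relevant cost is the number of transmitted bits. Taheri, Mokhtari, Hassani and Pedarsani (2020) showed that push-sum on a fixed directed graph still converges linearly with quantized messages, and they evaluated it by its error per transmitted bit. Their guarantee, like later ones, depends on the spectral gap. On a directed cycle it calls for at least order $n^2$ bits per coordinate for each digit of accuracy.

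We ask for the best error per bit that any method can attain with the information available to push-sum. On a fixed graph the answer is simple: adding along a spanning tree and returning the result costs a constant number of bits per digit. On a time-varying graph, network coding still *delivers* a vector at a constant cost per digit (Haeupler & Karger, 2011). Since summation and broadcast are dual problems on fixed networks, one might expect a constant cost for averaging too. We show that this is false and find the correct order. Our contributions are as follows.

- We construct an i.i.d. sequence of directed cycles on which every protocol that sends $b$ bits per round has relative mean-square error at least $\frac14\,2^{-4bT/(d\log n)}$ after $T$ rounds. The bound holds for all $n,d,b,T$, and it applies to decentralized least squares. Versions hold for undirected graphs and for graphs that change rarely.

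- We find the exact capacity of summation on a hypercube with packet losses. It equals $1/(1+\frac12\log(n-1))$, while the cut-set bound equals $1$. The entire loss comes from learning the topology one round late.

- We give a deterministic protocol for arbitrary strongly connected graph sequences. For exact sums of long vectors, its cost is within a factor $8$ of the lower bound. For real inputs, it shows that $\Theta(\log n\cdot\log(1/\epsilon))$ is the optimal number of bits per coordinate.

**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $(u)_+=\max\{u,0\}$. The symbol $\log$ denotes the base-2 logarithm, and $h=\lceil\log n\rceil$. Entropy and mutual information are $\mathsf H$ and $\mathsf I$. An *in-tree* is a spanning tree directed toward node $1$. We describe it by its parent map $\pi$.

### 1.1 Prior Work

**Quantized gossip.** Koloskova et al. (2019) obtained linear convergence with compressed messages on undirected graphs. Taheri et al. (2020) treated directed graphs with a sufficiently accurate quantizer, and Toghani & Uribe (2022) allowed arbitrary compression. For time-varying graphs, see Olshevsky (2012) on ternary messages and Chen et al. (2021) on sparsification. These works give upper bounds for particular algorithms.

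**Limits of distributed computation.** Ayaso et al. (2010), Su & El Gamal (2010) and Xu & Raginsky (2017) proved information-theoretic lower bounds for computation on fixed networks. Yang et al. (2017) showed that distortion accumulates along a tree. Tree packing is optimal or nearly optimal for sums on fixed networks (Appuswamy et al., 2011; Zhou & Sun, 2026), and Tyurin (2026) derived near-optimal learning methods from it. Chen & Pandurangan (2012) proved that address-oblivious gossip needs $\Omega(n\log n)$ messages for one aggregate. Their bound counts messages and does not scale with the length of the inputs.

**Unknown receivers.** In the dynamic networks of Kuhn et al. (2010), a sender does not know who will hear it. Coding removes this obstacle for broadcast, both there (Haeupler & Karger, 2011) and in erasure networks (Dana et al., 2006). Logarithmic losses from delayed channel knowledge are known when one transmitter has independent messages for many receivers (Maddah-Ali & Tse, 2012; Gatzianas et al., 2013). From that literature we take the idea that a sender cannot treat statistically equivalent receivers differently. We combine it with the rectangle property of protocols (see Bar-Yossef et al., 2004) in a recursion over nested sets of nodes.

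**Scheduling.** Our protocol uses max-weight scheduling (Tassiulas & Ephremides, 1992) with the minimax step of Blackwell (1956). It picks the next holder of a packet after the transmission, as in Neely & Urgaonkar (2009). Banerjee et al. (2012) applied max-weight ideas to function computation. The ingredient that we add is a flow lemma for directed graphs, Lemma C.1.

## 2 Network Model

The nodes know $n$ and their own labels, and they may share random seeds. In round $t$ they communicate over a directed graph $\mathcal G(t)$. Local computation is unrestricted.

**Assumption 1 (Graph structure).** Every $\mathcal G(t)$ is strongly connected. The graph sequence is independent of the inputs and the seeds.

**Assumption 2 (Blind broadcast).** In each round, every node sends one $b$-bit message, which reaches all of its out-neighbors together with the sender's label. The message is a function of the node's input, the seeds, what the node received in earlier rounds, and its out-degrees up to the current round.

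A protocol with $T$ rounds thus costs $bT$ bits per node.

Both networks below place $2^k$ nodes, other than node $1$, at the leaves of a complete binary tree. A *cluster* of height $j$ is the set of nodes below a tree vertex of height $j$.

**Example 1 (Shuffled cycle).** Let $k=h-1$, so that $n/2\le2^k<n$. In each round, an independent fair coin at every internal vertex of the tree orders its two children. This orders the $2^k$ leaves. The graph $\mathcal G(t)$ is the directed cycle that visits the leaves in this order and then the remaining nodes in a fixed order. All degrees are constant, so they reveal nothing.

**Example 2 (Hypercube with losses).** Let $n=2^k+1$. Label the leaves by strings of $k$ bits, indexed by $0,\dots,k-1$. A cluster of height $j$ consists of the strings that agree in all bits of index at least $j$.

In each round, every leaf independently draws a *range* $J\in\{0,\dots,k\}$ with $\Pr(J\ge j)=2^{-j}$. It is heard by its hypercube neighbors in all dimensions $j\le J$, and also by node $1$ if $J=k$. Node $1$ is heard by everyone.

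This is a fixed graph with random packet losses. Here a sender does not know its current range or out-degree, and a single round need not be strongly connected.

## 3 Broadcast and Summation over Directed Graphs

On a fixed strongly connected graph, a sum of $N$-bit group elements can be pipelined along an in-tree and returned along an out-tree. This costs $(2+o(1))N$ bits per node. After clipping and rounding, it averages Gaussian inputs to relative mean-square error $\epsilon$ with $O(\log(n/\epsilon))$ bits per coordinate.

On a time-varying graph, the nodes can learn the topology with a delay. Reserve $n^3$ bits of each message for a *header* that lists the arcs of the last $n$ graphs known to the sender. An arc of $\mathcal G(t)$ is known to its head after round $t$. In every later round, at least one more node learns it. Hence all nodes know $\mathcal G(t)$ after round $t+n-1$.

The delay is harmless for broadcast. The following is a version of a known fact (Haeupler & Karger, 2011). Appendix C includes a short proof.

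**Proposition 3.1.** *Let Assumptions 1 and 2 hold, $0<\eta\le1/10$ and $b\ge n^3/\eta$. A deterministic protocol delivers $N$ bits from one node to all nodes in $(1+O(\eta))N/b+O(n)$ rounds.*

Example 1 suggests why addition is harder. Exactly one message leaves each cluster in a round, and its sender is a uniformly random member of the cluster. To export the sum of a cluster, the members must send messages that describe this sum. To form the sum, they must also send messages that describe the sums of the two halves. Such a message is of little use when it travels several levels further than intended. A sender cannot know how far its message will go, so it has to divide its bandwidth among all $\log n$ levels. Theorem 5.1 shows that no coding scheme avoids this.

## 4 Quantized Token Merging for Directed Graphs

### 4.1 Tokens and transitions

We treat the $d$ coordinates separately. A *token* of a coordinate represents a set $A$ of nodes and carries a $\beta$-bit approximation of their sum. Let $Q_s$ be the quantizer used for sets of size $s$. Initially, node $i$ holds one token, which represents $\{i\}$ and carries its quantized input.

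In a *merge* of a coordinate, every node replaces its tokens of that coordinate by a single token. The new token represents the union $A$ of their sets, and its value is $Q_{|A|}$ applied to the sum of their values.

The *state* of a coordinate records the number of merges so far and the number of tokens at each node. At most $h$ merges are allowed, so the set $\Sigma$ of states has size at most $(h+1)4^n$. The initial state is $\sigma_0$. A state is *final* if it has only one token and node $1$ holds it.

For a non-final state $\sigma$, write $\sigma\xrightarrow{ij}\sigma'$ if $\sigma'$ results from moving one token from $i$ to $j$, possibly followed by a merge. Given $V:\Sigma\to[0,\infty)$, define the *gain*

$$\Gamma(\sigma,i,j)=\max_{\sigma\xrightarrow{ij}\sigma'}\big(V(\sigma)-V(\sigma')\big)_+ ,$$

with $\Gamma=0$ if there is no such transition. The next proposition says that the nodes can secure a gain without knowing their receivers.

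**Proposition 4.1.** *Let $V\ge0$ vanish on final states. There are distributions $\alpha_2,\dots,\alpha_n$ on $\Sigma$, each supported on at most $n+1$ states, such that every in-tree $\pi$ satisfies*

$$\sum_{i=2}^n\sum_{\sigma}\alpha_i(\sigma)\,\Gamma(\sigma,i,\pi(i))\ \ge\ \frac{V(\sigma_0)}{4h}. \tag{1}$$

### 4.2 The protocol

For a parameter $\eta$, set

$$\ell=\lceil n/\eta\rceil,\qquad w=\Big\lfloor\frac{b-n^3}{\beta}\Big\rfloor-n-1,\qquad K=n\ell(w+n+1),\qquad a=\Big\lfloor\frac{\ell w}{4h}\Big\rfloor .$$

Let $\pi_t$ be an in-tree of $\mathcal G(t)$. This choice and all choices below follow fixed rules. The bookkeeping depends only on past graphs, so every node can reproduce it, and tokens need no labels.

**Algorithm 1: Quantized Token Merging over Directed Graphs**

For each of $\lceil d/a\rceil$ frames:

1. Let $q_\sigma$ be the number of admitted coordinates in state $\sigma$. Set $V(\sigma)=(q_\sigma-K)_+$ on non-final states and $V=0$ on final states. Compute $\alpha_2,\dots,\alpha_n$ from Proposition 4.1.
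2. Run $\ell$ rounds. In each of them, node $i\ne1$ considers every state $\sigma$ that has $V(\sigma)>0$ and a token at $i$. It sends one token from each of $\lceil w\alpha_i(\sigma)\rceil$ coordinates in that state. No coordinate is used twice in a frame, even by different nodes.
3. Send only headers for $n$ rounds.
4. For each token sent by $i$ in round $t$ from a state $\sigma$ with $\Gamma(\sigma,i,\pi_t(i))>0$, carry out a transition that attains this gain. All other tokens stay with their senders.
5. Admit $a$ new coordinates, or all that remain, in state $\sigma_0$.

After the last frame, flood the initial tokens of all unfinished coordinates to node $1$, which merges them. Node $1$ then broadcasts the $d$ final values by Proposition 3.1. To obtain the average, every node divides them by $n$.

Step 2 is feasible. A message contains at most $w+n+1$ tokens, so a frame uses at most $K$ coordinates, and every state in use contains more than $K$. The protocol does not use out-degrees.

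## 5 Convergence Analysis

All proofs are in the Appendix. We write $\mathbf z_i$ for the output of node $i$. By *Gaussian inputs* we mean independent vectors $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_d)$, for which $\mathbb E\|\bar{\mathbf x}\|^2=d/n$.

**Theorem 5.1 (Lower bound).** *Consider any protocol that satisfies Assumption 2 and runs for $T$ rounds on the shuffled cycle. The following hold even if all nodes are told $\mathcal G(t)$ at the end of round $t$.*

*(i) For Gaussian inputs,*

$$\mathbb E\|\mathbf z_1-\bar{\mathbf x}\|^2\ \ge\ \frac d{4n}\;2^{-\frac{4bT}{(h+1)d}}. \tag{2}$$

*(ii) Let the inputs be independent and uniform in an abelian group of order $2^N$. If node $1$ outputs their sum with probability at least $1-\delta$, then*

$$bT\ \ge\ \frac{h+1}{2}\big((1-\delta)N-1\big). \tag{3}$$

*Remark 1.* Take the least-squares losses $f_i(\mathbf x)=\frac12\|\mathbf x-\mathbf x_i\|^2$, so that $f(\mathbf z)-f^\star=\frac12\|\mathbf z-\bar{\mathbf x}\|^2$. By (2), every decentralized learning method needs $\frac{h+1}{4}\,d\log\frac1{4\epsilon}$ bits per node to bring the expected optimality gap down to $\epsilon$ times its value at $\mathbf 0$. This holds with exact gradients and condition number one. Since the bound is linear in $d$, the logarithmic factor also cannot be amortized over many independent averaging tasks.

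The effect requires neither asymmetric links nor rapid change.

**Proposition 5.1.** *(i) If the shuffled cycle is made undirected, then (2) and (3) hold with $2bT$ in place of $bT$.*

*(ii) For each integer $1\le s<n$, there is a random sequence of directed cycles that changes only once every $s$ rounds, on which (2) and (3) hold with $\lceil\log(n/s)\rceil$ in place of $h$. The nodes may be told each cycle once it has been replaced.*

For instance, a topology that stays fixed for $\sqrt n$ rounds at a time still forces about half of the full logarithmic cost.

On Example 2 our converse is exact. Define the *sum capacity* as the largest limit of $N/(bT)$ for which node $1$ can compute the sum of independent uniform inputs in $\mathbb F_2^N$, with error probability tending to zero as $N\to\infty$.

**Theorem 5.2 (Exact capacity).** *On the hypercube with losses, every nonempty proper set of nodes has, in expectation, at least one member that is heard outside it in each round. Nevertheless, for every $b\ge1$, the sum capacity is*

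$$\frac1{1+\frac12\log(n-1)} .$$

*The capacity is unchanged if the ranges are announced at the end of each round. It equals $1$ if they are announced at the start of each round.*

We now turn to arbitrary graph sequences.

**Theorem 5.3 (Upper bound).** *Let Assumptions 1 and 2 hold, $0<\eta\le1/10$ and $b\ge(n^3+n\beta)/\eta$. Algorithm 1 finishes within*

$$T\ \le\ (1+O(\eta))\,(4h+1)\frac{d\beta}{b}+T_0 \tag{4}$$

*rounds, where $T_0=4^n\operatorname{poly}(n/\eta)$. If the graphs are i.i.d. with a known law, a variant satisfies (4) in expectation with $T_0=\operatorname{poly}(n/\eta)$. Both protocols have the following guarantees.*

*(i) Let $0<\epsilon\le1$, and put $\theta=\sqrt\epsilon/(h+1)$ and*

$$\beta=\beta_\epsilon:=\Big\lceil\log\Big(2+\frac{4\sqrt{\ln(2/\theta)}}{\theta}\Big)\Big\rceil .$$

*For Gaussian inputs and suitable quantizers, every node has $\mathbb E\|\mathbf z_i-\bar{\mathbf x}\|^2\le\epsilon d/n$.*

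*(ii) For arbitrary inputs in $\mathbb Z_{2^\beta}^d$, with $Q_s$ the identity, every node obtains the exact sum.*

Let $T^\star$ be the least number of rounds in which some protocol attains error $\epsilon d/n$ at all nodes, for Gaussian inputs, on every sequence that satisfies Assumption 1. The optimal number of bits per node and coordinate is

$$\mathcal B(n,\epsilon)=\limsup_{b\to\infty}\ \limsup_{d\to\infty}\ \frac{bT^\star}{d}.$$

Theorems 5.1(i) and 5.3(i) together give our main conclusion.

**Corollary 5.1 (Bit cost of averaging).** *For $0<\epsilon\le1$,*

$$\frac{h+1}4\log\frac1{4\epsilon}\ \le\ \mathcal B(n,\epsilon)\ \le\ (4h+1)\beta_\epsilon .$$

*In particular, $\mathcal B(n,\epsilon)=\Theta(\log n\cdot\log(1/\epsilon))$ uniformly over $n\ge2$ and $\epsilon\le1/(8h)$.*

*Remark 2.* For exact sums, (3) and (4) place the asymptotic cost per input bit between $(h+1)/2$ and $4h+1$. These differ by a factor less than $8$. The same ratio holds in Corollary 5.1 as $\epsilon\to0$. After rounding, part (ii) also averages arbitrary inputs in $[0,1]^d$ to coordinatewise error $\epsilon$, with $\beta=\lceil\log(1+n/\epsilon)\rceil$.

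*Remark 3.* Suppose that only the union of each block of $B$ graphs is strongly connected, as in Nedić & Olshevsky (2015). Repeating each message throughout a block multiplies (4) by $B$. Inserting $B-1$ rounds without arcs before each round of Example 1 shows that this factor is necessary.

*Remark 4.* The lower bounds hold for all parameters, but the upper bound concerns large models. It needs messages of at least order $n^3$ bits. For arbitrary sequences, its start-up time and local computation are exponential in $n$. It settles the optimal cost and is not proposed as a practical replacement for push-sum.

## 6 Conclusion and Future Work

We determined the order of the worst-case bit cost of averaging over time-varying directed graphs when senders know only their out-degrees. Each digit of accuracy costs $\Theta(\log n)$ bits per node and coordinate. The cost is constant on a fixed graph, and also for broadcast on the same time-varying graphs.

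Three questions remain open. The first is the leading constant for exact sums, which lies between $1/2$ and $4$. The second is whether the optimal order can be attained on arbitrary directed sequences with polynomial start-up time. The third is how the logarithmic factor combines with the condition number in optimization.

# Appendix: Proofs

### Notation

We prove all lower bounds in one setting. A *leaf* is a group of $s$ nodes. There are $2^k$ disjoint leaves, none containing node $1$. They form clusters along a complete binary tree, and the top cluster is $C^\star$.

Time is divided into *steps* of one or more rounds. The *environment* of a step is the randomness that determines its graphs. Environments are independent of each other, of the inputs and of the seeds. The *memory* of a node consists of its input, the seeds, everything it has received, and the environments of completed steps. We require three properties.

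**(P1)** In each step, all that can be heard from a leaf outside it is one string of fixed length, called its message. This string is determined by the memories of the leaf's nodes at the start of the step.

**(P2)** The environment of step $t$ specifies, for each cluster $C$, a set $E_C(t)$ of *exposed* leaves of $C$. It contains every leaf of $C$ whose message is heard outside $C$.

**(P3)** If $C$ has children $A$ and $A'$, then $E_C(t)\subseteq E_A(t)\cup E_{A'}(t)$. Given $E_A(t)$ and $E_{A'}(t)$, each member of their union lies in $E_C(t)$ with probability at least $1/2$.

Let $W$ consist of the seeds and all environments, and let $W^{<t}$ consist of the seeds and the environments before step $t$. For a cluster $C$, let $X_C$ be the tuple of its inputs, $S_C$ their sum, and $X_{-C}$ the tuple of all other inputs. Let $O_C(t)$ be the tuple of messages of the leaves in $E_C(t)$. We write $O_C$ for the whole sequence and $O_C^{<t}$ for its part before step $t$.

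By (P1), (P2) and induction over time, we have the following simulation property.

**(S)** The triple $(X_{-C},W,O_C^{<t})$ determines the memories of all nodes outside $C$ at the start of step $t$. It therefore determines the step-$t$ messages of all leaves outside $C$.

## A Proof of Theorem 5.1: Lower Bound

Define

$$g(C)=\mathsf H(O_C\mid S_C,X_{-C},W).$$

This measures what leaves $C$ beyond information about its sum. The first lemma shows that this excess grows from each level to the next.

**Lemma A.1.** *Let $C$ have children $A$ and $A'$, and put $I_C=\mathsf I(O_A,O_{A'};S_A\mid S_C,X_{-C},W)$. Then*

$$g(C)\ \ge\ \tfrac12\big(g(A)+g(A')+I_C\big).$$

*Proof.* Write $\Pi=(O_A,O_{A'})$ and $Y=(S_C,X_{-C},W)$. Fix a step $t$. For a deterministic set $U$ of leaves, let $M_U(t)$ be their messages in that step, and put

$$\phi(U)=\mathsf H\big(M_U(t)\mid\Pi^{<t},S_C,X_{-C},W^{<t}\big).$$

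By (P1), the variables in this expression are jointly independent of the environments of steps $t,t+1,\dots$. Therefore

$$\mathsf H(O_C(t)\mid\Pi^{<t},Y)=\mathbb E\,\phi(E_C(t)),\qquad \mathsf H(\Pi(t)\mid\Pi^{<t},Y)=\mathbb E\,\phi\big(E_A(t)\cup E_{A'}(t)\big).$$

Shearer's inequality (Chung et al., 1986) states that $\mathbb E\,\phi(U')\ge\frac12\phi(U)$ whenever the random set $U'\subseteq U$ contains each element of $U$ with probability at least $\frac12$. By (P3), the first quantity above is thus at least half of the second.

Also by (P3), $O_C^{<t}$ is a function of $(\Pi^{<t},W)$. The chain rule gives

$$g(C)=\sum_t\mathsf H(O_C(t)\mid O_C^{<t},Y)\ \ge\ \sum_t\mathsf H(O_C(t)\mid\Pi^{<t},Y)\ \ge\ \tfrac12\,\mathsf H(\Pi\mid Y). \tag{5}$$

Next, $\mathsf H(\Pi\mid Y)=I_C+\mathsf H(\Pi\mid S_A,Y)$, and

$$\mathsf H(\Pi\mid S_A,Y)=\sum_t\mathsf H\big(O_A(t)\mid\Pi^{<t},S_A,Y\big)+\sum_t\mathsf H\big(O_{A'}(t)\mid O_A(t),\Pi^{<t},S_A,Y\big).$$

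By (S) for $A$, the conditioning variables in the first sum are functions of $(O_A^{<t},S_A,X_{-A},W)$. So the first sum is at least $g(A)$. By (S) for $A'$, the conditioning variables in the second sum, including $O_A(t)$, are functions of $(O_{A'}^{<t},S_{A'},X_{-A'},W)$. So the second sum is at least $g(A')$. Substituting in (5) proves the lemma. ∎

Let $\bar I_j$ be the average of $I_C$ over the clusters of height $j$, and let $I_\star=\mathsf I(O_{C^\star};S_{C^\star}\mid X_{-C^\star},W)$. Let $\Lambda$ be the expected total length of $O_{C^\star}$ in bits. This length is determined by $W$, so

$$\Lambda\ \ge\ \mathsf H(O_{C^\star}\mid X_{-C^\star},W)=I_\star+g(C^\star).$$

Average Lemma A.1 over each level and use $g\ge0$ at the leaves. This yields

$$\Lambda\ \ge\ I_\star+\frac12\sum_{j=1}^k\bar I_j. \tag{6}$$

It remains to show that an accurate output makes every term of (6) large. Let $\mathcal F_j$ consist of $W$, $X_{-C^\star}$ and the transcripts $O_A$ of all clusters of height $j$.

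**Lemma A.2.** *The output of node $1$ is a function of $\mathcal F_j$. Given $\mathcal F_j$, the tuples $X_A$ of the clusters of height $j$ are independent. If $C$ has height $j+1$ and children $A,A'$, then $(O_A,O_{A'},X_{-C},W)$ determines $\mathcal F_j$.*

*Proof.* By (P3), $\mathcal F_j$ determines $O_{C^\star}$, so the first claim follows from (S) for $C^\star$. The third claim follows from (S) for $C$.

For the second claim, fix $W$, $X_{-C^\star}$ and candidate transcripts $(o_A)_A$. These prescribe everything that each cluster $A$ receives from outside. By induction over the steps, the candidate transcripts occur if and only if each $A$ emits $o_A$ when it is fed the prescribed messages. This is a separate condition on each $X_A$. Conditioning independent variables on a product event keeps them independent. ∎

**Gaussian inputs.** Let $D=n^2\,\mathbb E\|\mathbf z_1-\bar{\mathbf x}\|^2/d$ be the error per coordinate in the total sum. For a cluster $A$ of height $j$, define

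$$e_A=\tfrac1d\,\mathbb E\big\|S_A-\mathbb E[S_A\mid\mathcal F_j]\big\|^2.$$

By Lemma A.2, conditional variances add across a level, and $n\mathbf z_1$ cannot improve on the conditional mean. Hence

$$\sum_{A\text{ of height }j}e_A\ \le\ D\qquad\text{for every }j. \tag{7}$$

Let $C$ have height $j\ge1$ and children $A,A'$. Given $(S_C,X_{-C},W)$, the vector $S_A$ is Gaussian with covariance $s2^{j-2}\mathbf I_d$. Once $O_A$ and $O_{A'}$ are also given, Lemma A.2 provides two estimates of $S_A$:

$$\mathbb E[S_A\mid\mathcal F_{j-1}]\qquad\text{and}\qquad S_C-\mathbb E[S_{A'}\mid\mathcal F_{j-1}].$$

Their errors per coordinate are $e_A$ and $e_{A'}$. The Gaussian rate-distortion bound gives

$$I_C\ \ge\ \frac d2\log\frac{s2^{j-2}}{\min\{e_A,e_{A'}\}} .$$

There are $2^{k-j}$ clusters of height $j$. By (7), the denominator averages to at most $D\,2^{j-k-1}$ over them. Jensen's inequality gives $\bar I_j\ge\frac d2\log(s2^{k-1}/D)$. The rate-distortion bound and (7) at height $k$ also give $I_\star\ge\frac d2\log(s2^k/D)$. From (6),

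$$\Lambda\ \ge\ \frac{(k+2)d}{4}\log\frac{s2^{k-1}}{D}. \tag{8}$$

**Uniform inputs.** Let $S$ be the total sum. Fano's inequality gives $\mathsf H(S\mid\mathcal F_j)\le1+\delta N$. Adding an independent group element does not reduce entropy. So Lemma A.2 gives $\mathsf H(S_A\mid\mathcal F_j)\le1+\delta N$ for every $A$ of height $j$.

If $A$ is a child of $C$, then $S_A$ is uniform given $(S_C,X_{-C},W)$. Hence $I_C\ge(1-\delta)N-1$, and the same bound holds for $I_\star$. From (6),

$$\Lambda\ \ge\ \frac{k+2}2\big((1-\delta)N-1\big). \tag{9}$$

**The shuffled cycle.** Take $s=1$ and one round per step. Property (P1) follows from Assumption 2, because the out-degrees are constant. Every cluster is a contiguous part of the cycle, so only its last node is heard outside it. Let $E_C(t)$ consist of that node. The coin of $C$ selects it fairly from the last nodes of the two children, which gives (P3).

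Here $\Lambda=bT$, $k+2=h+1$ and $2^{k-1}\ge n/4$. Thus (8) gives (2), and (9) gives (3). ∎

**Proof of Proposition 5.1.** (i) Let $E_C(t)$ consist of the endpoints of $C$. The left endpoint of a child stays exposed when the child comes first, and the right endpoint stays exposed when it comes second. So (P3) holds, and $\Lambda\le2bT$.

(ii) Let $k=\lceil\log(n/s)\rceil-1$, so that $n/2\le s2^k<n$. Make each leaf a fixed directed path of $s$ nodes. Redraw the coins of Example 1 every $s$ rounds, and let these $s$ rounds form one step.

Within a step, the new coins can affect the transmissions of the $r$-th node of a path only from round $r+1$ onward. So the $s$ transmissions of the last node are determined by the memories of the path at the start of the step. They form the message of the leaf, and (P1) holds.

Properties (P2) and (P3) hold as before. Allowing a shorter last step, we have $\Lambda=bT$. Apply (8) and (9). ∎

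## B Proof of Theorem 5.2: Exact Capacity

**Cuts.** A proper set that contains node $1$ is always heard outside, so consider a nonempty set $U$ of leaves.

Give the link of a leaf in dimension $j$ the capacity $\Pr(J=j)=2^{-j-1}$. Give its link to node $1$ the capacity $\Pr(J=k)=2^{-k}$. These events are disjoint. Hence the expected number of members heard outside $U$ is at least the capacity leaving $U$.

Every leaf can send a unit flow to node $1$ under these capacities. For $j=0,\dots,k-1$ in turn, each node of its height-$j$ cluster holds $2^{-j}$ and passes half of it along dimension $j$. Finally, each leaf passes $2^{-k}$ to node $1$. So the capacity leaving $U$ is at least $1$.

**Converse.** For a cluster $C$ of height $j$, let $E_C(t)$ consist of its members with range at least $j$. Properties (P1) and (P2) hold, even if the ranges are announced after each round. Property (P3) holds because $\Pr(J\ge j+1\mid J\ge j)=\frac12$ for $j<k$.

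On average one leaf is exposed in $C^\star$, so $\Lambda=bT$. By (9), the capacity is at most $1/(1+k/2)$.

**Achievability.** We use recursive halving (Thakur et al., 2005). Before stage $j\in\{0,\dots,k-1\}$, each leaf knows the sum of its height-$j$ cluster on a $2^{-j}$ fraction of the coordinates. This set of coordinates is selected by the first $j$ bits of its label, so its neighbor in dimension $j$ has the same set. Each of the two keeps one half and sends the other half to its neighbor.

Thus each leaf sends $2^{-j-1}N$ bits over an erasure channel of capacity $2^{-j}b$. With an erasure code, the stage takes $(1+o(1))N/(2b)$ rounds.

In a last stage $k$, each leaf sends $2^{-k}N$ bits to node $1$ over a channel of capacity $2^{-k}b$. This takes $(1+o(1))N/b$ rounds. The total is $(1+o(1))(1+k/2)N/b$.

**Ranges known in advance.** Cut the input into many long blocks and pipeline the stages over the blocks. A leaf serves stage $j$ in the rounds where its range is exactly $j$. For a block of $N'$ bits, stage $j$ needs $\Pr(J=j)N'$ bits from each leaf. By the law of large numbers, all stages run at rate $1-o(1)$ simultaneously. No higher rate is possible, since node $1$ hears one message per round on average. ∎

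## C Proof of Theorem 5.3: Upper Bound

We first show that the number of token holders can be halved with constant congestion.

**Lemma C.1.** *Let $c_{ij}\ge0$ be arc capacities on $[n]$ such that every nonempty set avoiding node $1$ has outgoing capacity at least $4$. For each $H\subseteq[n]\setminus\{1\}$, there is a set $R\subseteq[n]\setminus\{1\}$ with $|R|\le|H|/2$ and a feasible flow that carries one unit from every node of $H$ to $R\cup\{1\}$.*

*Proof.* Let $\Psi(R)$ be the maximum flow into $R\cup\{1\}$ when each node of $H$ may supply up to *two* units. Starting from $R=\emptyset$, add one node at a time as long as some node increases $\Psi$ by at least $4$. Since $\Psi\le2|H|$, the process stops with $|R|\le|H|/2$.

Take a maximum flow into $R\cup\{1\}$ for *unit* supplies, and suppose that some supply is unused. Let $Z$ be the set of nodes reachable in the residual graph from the nodes with unused supply. Then $Z$ is nonempty, it is disjoint from $R\cup\{1\}$, and no residual arc leaves it. Write $r(U,U')$ for the residual capacity from $U$ to $U'$.

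Now double the supplies and augment to a maximum flow. No augmenting path visits $Z$, since it could not leave. So the residual graph on $Z$ is unchanged, and every node of $H\cap Z$ has at least one spare unit.

For $v\in Z$, the stopping rule implies that less than $4$ units of this spare supply can be pushed to $v$ within $Z$. By the max-flow min-cut theorem, there is a set $Y$ with $v\in Y\subseteq Z$ and

$$r(Z\setminus Y,Y)+|H\cap Y|<4. \tag{10}$$

Choose an inclusion-minimal family $Y_1,\dots,Y_m$ of these sets that covers $Z$. Let $P_u$ consist of the nodes that lie in $Y_u$ and in no other member of the family. The sets $P_u$ are disjoint, and they are nonempty by minimality.

The capacity leaving $P_u$ is at least $4$, and the net flow leaving it is at most $|H\cap P_u|$. Since no residual arc leaves $Z$,

$$r(P_u,Z\setminus P_u)+|H\cap P_u|\ge4. \tag{11}$$

An arc from $P_u$ to $Z\setminus P_u$ ends in some $Y_{u'}$ with $u'\ne u$, and it starts outside $Y_{u'}$. Hence

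$$\sum_ur(P_u,Z\setminus P_u)\ \le\ \sum_ur(Z\setminus Y_u,Y_u).$$

Summing (10) and (11) over the family now gives $4m<4m$, a contradiction. ∎

By truncating flow paths and removing cycles, we may assume that the flow in Lemma C.1 is acyclic and that no flow leaves a node of $R\cup\{1\}$.

**Proof of Proposition 4.1.** By the minimax theorem, it suffices to obtain (1) in expectation against each fixed distribution of in-trees. Let $p_{ij}=\Pr(\pi(i)=j)$ and

$$\gamma_i=\max_\sigma\sum_jp_{ij}\,\Gamma(\sigma,i,j).$$

We must show that $\sum_i\gamma_i\ge V(\sigma_0)/(4h)$. Every in-tree has an arc leaving each nonempty set that avoids node $1$. So Lemma C.1 applies to $c=4p$.

We build a random sequence of transitions from $\sigma_0$ to a final state, in phases. At the start of a phase, each node holds at most one token. Let $H$ be the set of holders other than node $1$, and stop if $H$ is empty. Otherwise take $R$ and the flow $(\varphi_{ij})$ from Lemma C.1, and put $\varphi_i=\sum_j\varphi_{ij}$.

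Move the tokens one at a time until all lie in $R\cup\{1\}$. A token at node $i$ jumps to $j$ with probability $\varphi_{ij}/\varphi_i$. There is at least one jump, since $|R|<|H|$. Attach a merge to the last jump. Each phase at least halves $|H|$, and initially $|H|<2^h$. So a final state is reached within $h$ phases.

For $i\notin R\cup\{1\}$, flow conservation reads $\varphi_i=\mathbf 1_{\{i\in H\}}+\sum_j\varphi_{ji}$. By induction along the acyclic flow, the expected number of jumps from $i$ in the phase is $\varphi_i$. Given the past, a jump from $i$ in state $\sigma$ lowers $V$ in expectation by at most

$$\sum_j\frac{\varphi_{ij}}{\varphi_i}\,\Gamma(\sigma,i,j)\ \le\ \frac{4\gamma_i}{\varphi_i}.$$

So a phase lowers $V$ by at most $4\sum_i\gamma_i$ in expectation. The total decrease is $V(\sigma_0)$, which proves $V(\sigma_0)\le4h\sum_i\gamma_i$.

Finally, $\alpha_i$ enters (1) only through the vector $\big(\sum_\sigma\alpha_i(\sigma)\Gamma(\sigma,i,j)\big)_j\in\mathbb R^n$. Carathéodory's theorem reduces its support to $n+1$ states. ∎

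**Proof of Proposition 3.1.** Each message has a payload of $b'=b-n^3$ bits. The *view* of a node is a binary vector that lists the payload received from each sender in each past round, with zeros where nothing was received. The view of the source also contains its $N$-bit string. In each round, each node sends its view multiplied by a fresh uniformly random matrix over $\mathbb F_2$.

Fix a sequence of $T$ strongly connected graphs and a nonzero string. The set of nodes with nonzero view never shrinks. As long as it is a proper set, one of its members is heard outside it. So in each such round it fails to grow with conditional probability at most $2^{-b'}$.

If some view is still zero after $T$ rounds, at least $T-n$ rounds have failed. This has probability at most $2^{T-b'(T-n)}$. There are at most $2^{N+n^2T}$ choices of string and graph sequence. Hence, when

$$b'(T-n)>N+2n^2T,$$

some fixed choice of matrices makes the linear map from the string to each final view injective, for every graph sequence. After $n$ more rounds, all nodes know the graphs and can invert this map. Since $b'-2n^2\ge(1-2\eta)b$, the claim follows. ∎

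**Running time of Algorithm 1.** The assumption on $b$ gives

$$w\ge(1-2\eta)\frac b\beta\ge n+1,\qquad K\le2n\ell w,\qquad a\ge(1-\eta)\frac{\ell w}{4h}.$$

Consider the potential $\Phi=\sum_\sigma(q_\sigma-K)_+^2$, summed over non-final states. Let $\Delta$ be the change of the vector $(q_\sigma)$ during one frame. The function $(u-K)_+^2$ has a $2$-Lipschitz derivative, so $\Phi$ increases by at most $2\langle V,\Delta\rangle+\|\Delta\|^2$.

By (1), the transitions from each of the $\ell$ sending rounds have total gain at least $wV(\sigma_0)/(4h)$. Therefore

$$\langle V,\Delta\rangle\le\Big(a-\frac{\ell w}{4h}\Big)V(\sigma_0)\le0,\qquad\|\Delta\|\le2K+a\le3K.$$

After $F=\lceil d/a\rceil$ frames, $\Phi\le9K^2F$. By the Cauchy–Schwarz inequality, at most $K\big(|\Sigma|+3\sqrt{|\Sigma|F}\big)$ coordinates are unfinished.

Flooding $w$ tokens takes at most $n$ rounds, and each unfinished coordinate has $n$ initial tokens. So the clean-up takes

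$$O\Big(n^3\ell\big(|\Sigma|+\sqrt{|\Sigma|F}\big)\Big)\ \le\ \eta\ell F+O\big(n^6\ell|\Sigma|/\eta\big)$$

rounds. The frames take $(\ell+n)F\le(1+O(\eta))\,4hd\beta/b+2\ell$ rounds. The final broadcast takes $(1+O(\eta))\,d\beta/b+O(n)$ rounds. Adding the three terms gives (4).

**The variant for i.i.d. graphs.** Let $p_{ij}=\Pr(\pi_t(i)=j)$. We run at most $h$ phases, each on all coordinates at once, starting from $H=[n]\setminus\{1\}$. At the start of a phase, all tokens lie in $H\cup\{1\}$, and each node holds at most $d$. Take $R$ and $\varphi$ from Lemma C.1 with $c=4p$.

A phase has $F=\lceil4d/(w\ell)\rceil$ frames, each with $\ell$ sending rounds and $n$ header rounds. In a sending round, every node outside $R\cup\{1\}$ sends $w$ of the tokens that it held at the start of the frame, without repetition and as long as they last. If $\pi_t(i)=j$, the transmission is *accepted* with probability $\varphi_{ij}/(4p_{ij})$, using the shared seed. Accepted tokens pass to $j$ at the end of the frame.

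Fix $i\notin R\cup\{1\}$. Let $\xi(t)$ be the number of accepted transmissions into $i$ minus the number out of $i$ in sending round $t$, counting empty transmissions too. These variables are i.i.d., with $|\xi(t)|\le n$ and mean $-\frac14\mathbf 1_{\{i\in H\}}$.

Let $y$ be the number of tokens at $i$ divided by $w$. Initially $y\le\frac14\ell F\,\mathbf 1_{\{i\in H\}}$. If $y\ge\ell$ at the start of a frame, all transmissions of $i$ are full, so $y$ changes by at most the sum of $\xi(t)$ over the frame. Otherwise $y\le(n+1)\ell$ at the end of the frame. Consider the last frame of the second kind, if there is one. At the end of the phase we obtain

$$y\ \le\ (n+1)\ell+\max_{0\le u\le\ell F}\ \sum_{t=u+1}^{\ell F}\big(\xi(t)-\mathbb E\,\xi(t)\big).$$

Doob's inequality gives $\mathbb E\,y\le(n+1)\ell+2n\sqrt{\ell F}$.

Flood the tokens that remain outside $R\cup\{1\}$ to node $1$. In expectation this takes $O\big(n^3(\ell+\sqrt{\ell F})\big)\le\eta\ell F+\operatorname{poly}(n/\eta)$ rounds. Then merge all coordinates and replace $H$ by $R$. Summing over the phases and adding the final broadcast gives (4) in expectation, with $T_0=\operatorname{poly}(n/\eta)$.

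**Accuracy.** In both protocols, the sets represented by the tokens of a coordinate always partition $[n]$. This proves (ii).

For (i), let $L=2\sqrt{\ln(2/\theta)}$. Let $Q$ clip its argument to $[-L,L]$ and round it to the nearest multiple of $\theta$, with ties toward zero. Put $Q_s(u)=\sqrt s\,Q(u/\sqrt s)$. This quantizer is odd and has at most $2+2L/\theta\le2^{\beta_\epsilon}$ values.

A standard Gaussian $G$ satisfies $\mathbb E(|G|-L)_+^2\le e^{-L^2/2}=\theta^2/4$. Clipping is $1$-Lipschitz, and rounding adds at most $\theta/2$. So for $S\sim\mathcal N(0,s)$ and any random variable $u$,

$$\|Q_s(u)-S\|_{L^2}\ \le\ \|u-S\|_{L^2}+\theta\sqrt s. \tag{12}$$

Condition on the graphs and the seeds. These fix the pattern of merges independently of the inputs. We claim that after $j$ merges, a token that represents $A$ has $L^2$ error at most $(j+1)\theta\sqrt{|A|}$.

For $j=0$ this is (12). The error of a token is an odd function of the inputs that it represents. So the errors of different tokens are independent and centered, and their second moments add. Applying (12) to the sum completes the induction.

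The final token has undergone at most $h$ merges, so its mean-square error is at most $(h+1)^2\theta^2n=\epsilon n$. Dividing by $n^2$ and summing over the $d$ coordinates gives $\mathbb E\|\mathbf z_i-\bar{\mathbf x}\|^2\le\epsilon d/n$. ∎
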